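# Lower Bounds for Single-level Learning of Energy-based Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level score matching (BiSM) learns energy-based latent variable models (EBLVMs) through two nested optimization problems. It has remained open whether one well-designed objective could replace them, as the evidence lower bound does for directed models. This paper gives two worst-case negative answers.

First, we prove that properly learning a Gaussian deep Boltzmann machine with two hidden layers, a prescribed sparse architecture and unconstrained weights is $\Sigma_2^p$-hard. This holds for well-specified, strongly log-concave data in dimension $d$, even at Fisher divergence $d^{1-\delta}$ for any fixed $\delta>0$, or at total variation $0.99$. Hence, unless the polynomial hierarchy collapses, no single-level objective of polynomial size, second moment and inverse tolerance learns these models. Two levels suffice for them, with no assumption on the posterior.

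Second, for energies accessed as black boxes, we prove an unconditional exponential lower bound on a family where BiSM with a nonparametric posterior is correct. This bound allows unlimited auxiliary variables, and it allows the output to come from a different, exponentially more complex class of EBLVMs.

## 1 Introduction

An energy-based model specifies a density up to its partition function. Score matching (SM) [12] removes this constant from the learning problem, so a fully visible model is trained by minimizing a single tractable loss. With latent variables, the score becomes a posterior expectation, and the loss is intractable again.

Bao et al. [1] address this with bi-level score matching (BiSM). Its lower level fits a variational posterior, and its higher level fits the model. They prove that BiSM agrees with SM when the variational family contains every posterior. They also describe the bi-level formulation as necessary, because freezing the variational parameters changes the gradient of their objective. This argument concerns one objective only. Later methods avoid differentiating through the lower level [2, 9], but they still use separate losses for inference and learning. Methods that minimize one loss over both the model and an inference network also exist [7, 18], and some failures of this approach have been documented [23].

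Directed models are trained with one loss, the evidence lower bound. This suggests the following question:

*Can any single objective, with any auxiliary networks, learn general EBLVMs, or is the second level part of the problem itself?*

NP-hardness does not settle this question. Minimizing an ordinary training loss is already NP-hard, so a lower bound must survive even when global minimizers are available for free.

In this paper, we prove two lower bounds of this kind.

- **Deep Boltzmann machines.** We add one hidden layer to the Gaussian restricted Boltzmann machine (GRBM) used as a benchmark in [1]. Learning the resulting model from its own samples, within a prescribed architecture, is $\Sigma_2^p$-hard (Theorem 1). This excludes all single-level methods of polynomial complexity unless the polynomial hierarchy collapses (Corollary 2). The bound on the number of levels is tight: one level suffices for the GRBM, and two suffice for the deeper model (Proposition 3).
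- **Nonstructural energies.** When a method can only evaluate the energy and its derivatives, we need no complexity assumption. We give a family on which BiSM is correct at inverse-polynomial tolerance, while every single-level method needs exponential complexity. This remains true if the method outputs a model outside the family (Theorem 4).

The main difficulty in Theorem 1 is that the learner controls every weight, so a formula cannot simply be written into the energy. We use the data to force the formula into the learner's own weights. The remaining freedom encodes an assignment. If that assignment is wrong, the learner's posterior is dominated by configurations that essentially never occur in the data.

## 2 Preliminaries

An EBLVM has joint density proportional to $\tilde p(v,h;\theta)=e^{-\mathcal E(v,h;\theta)}$, with $v\in\mathbb R^d$. We write $p_\theta$ for the marginal of $v$, and $\gamma$ for the standard Gaussian density.

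**Score matching.** The Fisher divergence is $\mathcal D_F(p_D\|p_\theta)=\frac12\mathbb E_{p_D}\|\nabla\log p_\theta-\nabla\log p_D\|^2$. For the models below, integration by parts [12] shows that it differs by a constant from

$$\mathcal J(\theta)=\mathbb E_{p_D}\Big[\tfrac12\|\nabla\log p_\theta\|^2+\operatorname{tr}\nabla^2\log p_\theta\Big].\tag{1}$$

**Bi-level score matching.** Let $\mathcal J_{Bi}(\theta,\phi)$ be Eqn. (1) with $\log p_\theta(v)$ replaced by $\log[\tilde p(v,h;\theta)/q(h|v;\phi)]$ and the integrand averaged over $h\sim q$. Let

$$\mathcal G(\theta,\phi)=\mathbb E_{p_D}\mathcal D_{KL}\big(q(h|v;\phi)\,\|\,p(h|v;\theta)\big).$$

BiSM [1] minimizes $\mathcal J_{Bi}(\theta,\phi^*(\theta))$, where $\phi^*(\theta)$ minimizes $\mathcal G(\theta,\cdot)$. Its *nonparametric assumption* is that the variational family contains the posterior of every $\theta$.

**Gaussian deep Boltzmann machines.** A Gaussian deep Boltzmann machine (DBM) [20] with hidden layers $h\in\{\pm1\}^{d_1}$ and $z\in\{\pm1\}^{d_2}$ has energy

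$$\mathcal E(v,h,z;\theta)=\frac{\|v-b\|^2}{2\sigma^2}-v^\top Wh-h^\top Uz-c^\top h-c'^\top z.\tag{2}$$

The GRBM is the case $d_2=0$. An *architecture* lists the units and the entries of $W$ and $U$ that may be nonzero. All these entries, all biases and $\sigma>0$ are trainable. Put $D=d+d_1+d_2$. Let $\Theta_0$ be the set of parameters whose entries are multiples of $2^{-D}$ in $[-D,D]$, with $\sigma\ge1/D$.

A *proper learner with accuracy $\varepsilon$* receives an architecture and independent samples from $p_{\theta^*}$, for an unknown $\theta^*\in\Theta_0$. With probability at least $1/2$, it returns rational parameters $\theta$ for that architecture with $\mathcal D_F(p_{\theta^*}\|p_\theta)\le\varepsilon$. The output need not lie in $\Theta_0$. Samples are read to polynomially many bits.

**Single-level methods.** A *single-level method of complexity $T$* uses the architecture, samples and random coins to build a circuit $\ell$ in time $T$. The circuit defines an objective

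$$\mathcal L(\theta,\phi)=\mathbb E_\xi\,\ell(\theta,\phi,\xi),\qquad\text{with }\ \mathbb E_\xi\,\ell(\theta,\phi,\xi)^2\le T^2\ \text{ for all }(\theta,\phi).\tag{3}$$

Here $(\theta,\phi)$ has at most $T$ bits, $\phi$ contains arbitrary auxiliary variables, and $\xi$ contains random bits and fresh data points. A *$1/T$-minimizer* is a pair whose value is within $1/T$ of the infimum. The method has accuracy $\varepsilon$ if, with probability at least $2/3$, every $1/T$-minimizer satisfies $\mathcal D_F(p_{\theta^*}\|p_\theta)\le\varepsilon$.

The moment and tolerance conditions ensure that $\operatorname{poly}(T)$ draws of $\xi$ can tell a bad model from an optimum. We do not require that $\mathcal L$ approximate $\mathcal J$, that $\phi$ describe a posterior, or that $\mathcal L$ be easy to minimize.

**The second level.** For a Boolean circuit $C(x,y)$, call $x$ *safe* if $C(x,y)=0$ for all $y$. Deciding whether a safe $x$ exists is $\Sigma_2^p$-complete [21]. The implication $\mathsf{NP}\subseteq\mathsf{BPP}\Rightarrow\mathsf{PH}\subseteq\mathsf{BPP}$ [25] relativizes. Hence $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$ would collapse the polynomial hierarchy.

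## 3 Method

### 3.1 Two Levels for Deep Boltzmann Machines

**Theorem 1.** *(Hardness at the second level, proof in Appendix A.1–A.4) Fix $\delta\in(0,1)$. There is a randomized polynomial-time reduction that calls a proper learner for Eqn. (2) once and finds a safe assignment with probability at least $1/3$ whenever one exists. The learner only needs polynomial sample complexity and accuracy $d^{1-\delta}$. The same holds if the learner instead guarantees total variation distance at most $0.99$.*

*Consequently, no such learner runs in polynomial time with an $\mathsf{NP}$ oracle unless the polynomial hierarchy collapses. These statements hold even when $W$ is diagonal, every second-layer unit has at most four neighbors, and $\frac12I\preceq-\nabla^2\log p_{\theta^*}\preceq I$.*

The last condition shows that the hardness does not come from multimodal data. The proof has three ingredients.

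1. **Scores determine local posterior marginals.** If the learner's score is accurate, then at some visible point its posterior has nearly the correct marginals on every four first-layer units. No bound on the learner's parameters is needed.
2. **Local marginals force a circuit into the weights.** We realize each interaction of a circuit by many parallel paths with noisy interior units. The noise reveals the couplings along each path, even when its endpoints always agree in the data. The learner must therefore reproduce the circuit on inputs it has never seen.
3. **One hidden unit makes one binary choice.** A unit adjacent to two pairs of spins can suppress disagreement within either pair. It cannot suppress both kinds of disagreement while leaving the pairs independent. These choices define $x$, and any $y$ with $C(x,y)=1$ produces a configuration of excessive weight.

**Corollary 2.** *(One level is not enough, proof in Appendix A.5) Fix $\delta\in(0,1)$. Unless the polynomial hierarchy collapses, no single-level method of complexity $\operatorname{poly}(D)$ has accuracy $d^{1-\delta}$ for all architectures in Eqn. (2) and all $\theta^*\in\Theta_0$.*

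The corollary covers the joint Fisher divergence [7], variational noise-contrastive estimation [18], and penalized forms of BiSM, whenever they meet Eqn. (3) with polynomial $T$. Theorem 1 also covers polynomially many adaptive rounds of such minimization. It covers methods supplied with approximate posterior samplers too, because an $\mathsf{NP}$ oracle can simulate those samplers [14].

The matching upper bounds follow from standard tools.

**Proposition 3.** *(Matching formulations, proof in Appendix A.5) Let $\varepsilon\in(0,1)$ and $\theta^*\in\Theta_0$.*

1. *For GRBMs, there is a single-level method of complexity $\operatorname{poly}(D,1/\varepsilon)$ with accuracy $\varepsilon$.*
2. *For Eqn. (2), one can build circuits $\hat{\mathcal J}$ and $\hat{\mathcal G}$ from samples in randomized time $\operatorname{poly}(D,1/\varepsilon)$ such that the following holds with probability at least $2/3$. For any choice of $\phi^*(\theta)\in\arg\min_\phi\hat{\mathcal G}(\theta,\phi)$, every minimizer of $\hat{\mathcal J}(\theta,\phi^*(\theta))$ over $\Theta_0$ has Fisher divergence at most $\varepsilon$.*

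Thus proper learning of Gaussian DBMs is equivalent to a $\Sigma_2^p$-complete problem under randomized Turing reductions.

### 3.2 Two Levels for Nonstructural EBLVMs

Corollary 2 uses a complexity assumption, bounds the size of $\phi$, and keeps the output in the given architecture. We now remove these three restrictions for methods that only evaluate the energy and its derivatives. This is the setting for which BiSM was designed.

**The models.** Let $N=2^n$, let $\theta,h\in[N]$, and let $v=(u,t)\in\mathbb R^n\times\mathbb R$. Write $x(u)\in\{\pm1\}^n$ for the sign pattern of $u$. Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that is zero on $[0,1/2]$ and one on $[1,\infty)$. Put $\chi(u)=\prod_i\chi_0(10n|u_i|)$.

A *table* is a binary array $O(\theta,x,h)$ with at most one nonzero entry, called a *mark*, for each $(\theta,x)$. It defines the smooth energy

$$\mathcal E^O(v,h;\theta)=\tfrac12\|v\|^2-O(\theta,x(u),h)\,\chi(u)(\log N+\sin t).\tag{4}$$

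One table query determines the energy and all its derivatives in $v$ at a point. An *instance* is a table together with a true parameter $\theta^*$. The family

$$q(h|v;\phi)\propto\exp\big(\mathbf 1[h=\phi(x(u))]\,\chi(u)(\log N+\sin t)\big),\qquad\phi:\{\pm1\}^n\to[N]\cup\{\bot\},\tag{5}$$

satisfies the nonparametric assumption exactly. Each level of BiSM uses one query per sample.

**The competing methods.** A *black-box single-level method of complexity $T$* has two parts.

- The first is a class of at most $2^T$ EBLVMs with smooth energies $\mathcal E'^O(v,h';\psi)$, fixed before the instance is chosen. The latent variable may range over any probability space. For every table and $\|v\|_\infty\le n$, both $\mathcal E'$ and $\partial_t\mathcal E'$ are bounded by $T$ in absolute value, and they are computed together by $T$ deterministic, possibly adaptive, queries.
- The second is an objective $\mathcal L^O(\psi,\phi)=\mathbb E_\xi\ell^O(\psi,\phi,\xi)$, where $\ell^O$ makes at most $T$ queries and has second moment at most $T^2$. The variable $\phi$ ranges over an arbitrary set. The loss may depend on coins drawn once and on the entire data distribution. There is no bound on computation.

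The output class can contain the original family as soon as $T$ is a sufficiently large polynomial in $n$.

**Theorem 4.** *(Unconditional separation, proof in Appendix A.6) For all sufficiently large $n$:*

1. *On every instance, BiSM with the family in Eqn. (5) satisfies $|\mathcal J_{Bi}(\theta,\phi)-\mathcal J(\theta)|\le\operatorname{poly}(n)\,\mathcal G(\theta,\phi)$ for all $\theta,\phi$. Hence solving both levels to tolerance $\varepsilon/\operatorname{poly}(n)$ gives Fisher divergence at most $\varepsilon$.*
2. *Every black-box single-level method of complexity $T=2^{n/20}$ fails on some instance. With probability $1-O(2^{-n/8})$ over its coins, its objective has a $1/T$-minimizer whose model has Fisher divergence at least $2^{-17}$ from the data.*

Part 1 concerns the correctness of the formulation. It does not say that the two problems can be solved quickly.

## 4 Related Work

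BiSM [1] was followed by direct variational estimates of the score and its gradient [2], an extension to missing data [9], and a doubly variational bi-level method [15]. Fisher auto-encoders [7] and variational noise-contrastive estimation [18] use one objective. The closest negative result is by Wenliang [23], who exhibits failures of particular variational SM objectives, including the joint Fisher divergence. Our bounds apply to all objectives in the stated classes.

Earlier hardness results concern evaluating and sampling restricted Boltzmann machines [16], distinguishing Markov random fields with hidden nodes [4], recovering parameters from moments [5], and learning restricted Boltzmann machines [6, 10]. They rest on the hardness of $\mathsf{NP}$ or of sparse parity with noise, so they do not constrain a learner that has an $\mathsf{NP}$ oracle. For fully visible polynomial energies, Pabbaraju et al. [17] show that SM avoids the hardness of evaluating the likelihood. To our knowledge, Theorem 1 is the first $\Sigma_2^p$-hardness result for learning Boltzmann machines from samples.

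The connection between optimization levels and the polynomial hierarchy is due to Jeroslow [13]. Its use to exclude compact single-level formulations is surveyed by Woeginger [24]. Hardness at the second level is also known for fitting examples in inductive logic programming [11]. Our gate penalty is Rosenberg's [19]. Proposition 3 applies Stockmeyer's approximate counting [22], in the spirit of integration by hashing and optimization [8]. The table in Theorem 4 is modeled on classical oracle constructions for the second level [3].

## 5 Conclusion and Discussion

We have shown that the second level in BiSM cannot be removed in general. For proper learning of Gaussian DBMs with prescribed architectures, two levels suffice, and one does not unless the polynomial hierarchy collapses. For black-box energies, the lower bound is unconditional and also covers improper outputs.

Both results are worst-case. Theorem 1 uses a sparse architecture and does not apply to a learner that may add edges or units. It remains open whether the same hardness holds for fully connected layers.

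## Broader Impact

This work is theoretical and includes no experiments. It indicates that general guarantees for single-objective training of EBLVMs need additional assumptions. It does not predict failure on any particular dataset.

## A Proofs and Derivations

### A.1 The Construction for Theorem 1

Let $C(x,y)$ be a circuit with $x\in\{0,1\}^n$. By adding unused inputs, we may assume that $n$ is sufficiently large. The constants in $O(\cdot)$ are absolute in A.1–A.3.

**Terminals.** We introduce the following first-layer spins, called *terminals*:

- a reference spin $r$;
- four spins $s_{i1},s_{i2},s_{i3},s_{i4}$ for each $i\le n$;
- one spin for each bit of $y$;
- one spin for each gate of the NAND circuit described next.

A terminal $u\ne r$ represents the bit $[u]=(1-ru)/2$. Separate subcircuits first compute

$$\lambda_i=[s_{i1}]\oplus[s_{i2}],\qquad\rho_i=[s_{i3}]\oplus[s_{i4}].$$

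The rest of the circuit reads only $(\lambda,\rho,y)$ and has two outputs:

- $o_1=1$ exactly when $\lambda=\rho=0$ and $y=0$;
- $o_2=1$ exactly when $\rho_i=1-\lambda_i$ for all $i$ and $C(\lambda,y)=1$.

Let $k\ge4n$ be the number of terminals, and let $s\in\{\pm1\}^k$ be their configuration. To a gate whose terminals represent input bits $a,a'$ and output bit $o$, assign the penalty

$$aa'-2(a+a')(1-o)+3(1-o).$$

This is zero if the gate is correct and at least one otherwise. With $o_1,o_2$ read from their terminals, define

$$H(s)=o_1+2o_2-1-3\sum_{\text{gates}}\text{penalty}.$$

Let $A$ be the set of configurations with all gates correct and $o_1=1$. Let $B$ be the set with all gates correct and $o_2=1$. Then

$$H=0\text{ on }A,\qquad H=1\text{ on }B,\qquad H\le-1\text{ elsewhere}.\tag{6}$$

Both sets are invariant under $s\mapsto-s$. The set $A$ is freely parameterized by $r$ and the pairs $(s_{i1},s_{i3})$. On $A$, each terminal is a function of $(r,s_{i1},s_{i3})$ for a single $i$, because $(\lambda,\rho,y)$ is constant there.

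Substituting $[u]=(1-ru)/2$ gives

$$4H(s)=\text{const}+\sum_{\{u,u'\}}n_{uu'}\,uu',$$

where the $n_{uu'}$ are integers with $\sum|n_{uu'}|=O(k)$.

**Architecture.** For each pair of terminals, add $13k|n_{uu'}|$ paths $u-g-g'-u'$, each with two new first-layer spins $g,g'$. Each link of each path is realized by a new second-layer unit adjacent to the two ends of that link.

For each $i$, also add a second-layer *choice unit* adjacent to $s_{i1},\dots,s_{i4}$. Finally, give each first-layer unit its own visible unit. The number of first-layer units is $m=O(k^2)$.

**True parameters.** Let $w$ be the power of two in $(m^{-3}/2,m^{-3}]$. For $x\in\{0,1\}^n$, define $\theta_x$ as follows.

- Set $\sigma=1$, $W=wI$, and all biases to zero.
- On each path, set all weights to one, except that the weight at $u'$ is $\operatorname{sign}n_{uu'}$.
- Choice unit $i$ has weights $(13k,13k,0,0)$ if $x_i=0$, and $(0,0,13k,13k)$ if $x_i=1$.

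Then $\theta_x\in\Theta_0$. Integrating out $v$ contributes a constant factor, and $v|h\sim\mathcal N(wh,I)$. The law $\pi_x$ of $h$ is invariant under $h\mapsto-h$.

Summing out a link unit gives an Ising coupling $\pm J_0$, where $J_0=\frac12\log\cosh2$. Summing out the interior of a path then gives a factor proportional to $\exp(\operatorname{sign}(n_{uu'})\,\tau uu')$, where $\tanh\tau=\tanh^3J_0$. Thus $0.197<\tau<0.198$. Together, the paths contribute a factor proportional to $e^{LH(s)}$, with

$$L=52k\tau\in[10k,11k].$$

Let $\pi$ be the law that draws $s$ uniformly from $A$ and then draws each path interior from its conditional law given the endpoints. This law does not depend on $x$. It can be sampled in polynomial time to exponentially small error.

**Lemma 5.** *If $x$ is safe, then $\operatorname{TV}(\pi_x,\pi)\le e^{-9k}$.*

*Proof.* Up to a constant, the log-weight of $s$ is $LH(s)-j(s)\log\cosh(26k)$. Here $j(s)$ counts the choice units whose two spins of nonzero weight disagree.

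On $A$, this log-weight is zero. On $B$, $j(s)$ is the Hamming distance between $\lambda$ and $x$, which is positive because $x$ is safe. Since $\log\cosh(26k)\ge2L$, Eqn. (6) shows that every $s\notin A$ has log-weight at most $-L$. Hence $\pi_x(s\notin A)\le2^ke^{-L}\le e^{-9k}$. Conditioned on $s\in A$, the law $\pi_x$ equals $\pi$. ∎

### A.2 From Scores to Local Posterior Marginals

Replacing $h_j$ by $-h_j$ and negating its incident weights and bias leaves $p_\theta$ unchanged. We may therefore assume that the diagonal entries of the learner's $W$ are nonnegative.

**Lemma 6.** *Let $p^*=p_{\theta_x}$, and let $\theta$ be any parameter for the architecture with all $W_{jj}\ge0$. Suppose that $\mathcal D_F(p^*\|p_\theta)\le m^{-104}$ or $\operatorname{TV}(p^*,p_\theta)\le m^{-104}$. Then there is a point $v^0$ such that every marginal of at most four spins under $\mu=p(h|v^0;\theta)$ is within $O(m^{-2})$ of the corresponding marginal of $\pi_x$.*

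*Proof.* **Step 1: choosing the point.** Put $\Delta=\log p_\theta-\log p^*$ and $\mathcal T=\{t\in\mathbb Z^m:\|t\|\le2\}$. Then $|\mathcal T|=O(m^4)$. By Jensen's inequality and the symmetry of $\pi_x$,

$$p^*(v)=\gamma(v)e^{-mw^2/2}\,\mathbb E_{\pi_x}e^{wv^\top h}\ge\gamma(v)/2.$$

For any $F\ge0$, the Cauchy–Schwarz inequality gives

$$\mathbb E_\gamma F(v+t)\le e^{\|t\|^2/2}(\mathbb E_\gamma F^2)^{1/2}.\tag{7}$$

In the Fisher case, $\mathbb E_\gamma\|\nabla\Delta\|^2\le4m^{-104}$. Integrating along a segment and applying Eqn. (7) gives $\mathbb E_\gamma|\Delta(v+t)-\Delta(v)|=O(m^{-52})$ for $t\in\mathcal T$. By summation and Markov's inequality, with $\gamma$-probability at least $2/3$,

$$\max_{t\in\mathcal T}|\Delta(v+t)-\Delta(v)|=O(m^{-48}).\tag{8}$$

In the total variation case, $\mathbb E_\gamma|e^\Delta-1|\le4m^{-104}$, so $\gamma(|\Delta|>m^{-48})=O(m^{-56})$. By Eqn. (7), each shift of this event by $t\in\mathcal T$ has probability $O(m^{-28})$. A union bound again gives Eqn. (8) with probability at least $2/3$.

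Also, $\|v\|_1\le3m$ with probability at least $2/3$. Choose $v^0$ satisfying both conditions. The true posterior $\mu^*(h)\propto\pi_x(h)e^{wh^\top v^0}$ is then within $O(m^{-2})$ of $\pi_x$ in total variation.

Define

$$\kappa=\sigma^{-2}-1,\qquad Y=v^0-\frac{v^0-b}{\sigma^2}+Wh,$$

$$M(t)=\mathbb E_\mu e^{t^\top Y},\qquad M^*(t)=\mathbb E_{\mu^*}e^{wt^\top h}.$$

Expanding both energies at $v^0+t$ turns Eqn. (8) into

$$\log M(t)=\log M^*(t)+\tfrac\kappa2\|t\|^2+O(m^{-48}),\qquad t\in\mathcal T.\tag{9}$$

**Step 2: identifying the variance.** For $a,a'\in\{-1,0,1\}$, set

$$R_{aa'}=\frac{M((a+a')e_1)}{\sqrt{M(2ae_1)M(2a'e_1)}},$$

and define $R^*$ from $M^*$ in the same way. Both are Gram matrices of functions of one binary variable. They are therefore positive semidefinite and singular, and they have unit diagonal.

Let $\Gamma_{aa'}=e^{-|\kappa|(a-a')^2/2}$. By Eqn. (9), one of $R,R^*$ is entrywise within $O(m^{-48})$ of the entrywise product of $\Gamma$ with the other. Which one depends on the sign of $\kappa$. The Schur product theorem, applied to $\Gamma-\lambda_{\min}(\Gamma)I$, shows that this product has least eigenvalue at least $\lambda_{\min}(\Gamma)$. Hence $\lambda_{\min}(\Gamma)=O(m^{-48})$.

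The eigenvalues of $\Gamma$ lie in $[0,3]$, and

$$\det\Gamma=(1-e^{-|\kappa|})^2(1-e^{-2|\kappa|}).$$

Thus $(1-e^{-|\kappa|})^3=O(m^{-48})$, so $|\kappa|=O(m^{-16})$. Since $M^*=O(1)$ on $\mathcal T$,

$$M(t)=M^*(t)+O(m^{-16}),\qquad t\in\mathcal T.\tag{10}$$

**Step 3: identifying the spins.** Expand $(\cosh Y_j-\cosh w)^2$ in exponentials. The corresponding expression with $wh_j$ in place of $Y_j$ is zero. Therefore Eqn. (10) gives

$$\mathbb E_\mu(\cosh Y_j-\cosh w)^2=O(m^{-16}).$$

Put $X_j=\sinh Y_j/\sinh w$. For $a\ge0$, we have $\sinh a-\sinh w=(\cosh a-\cosh w)\coth\frac{a+w}2$. Taking $a=|Y_j|$ gives

$$\mathbb E_\mu(|X_j|-1)^2=O(m^{-16}w^{-4})=O(m^{-4}).\tag{11}$$

For a set $I$ of at most four indices, expand $\prod_{j\in I}X_j$ in exponentials. Since $\sinh(wh_j)/\sinh w=h_j$, Eqn. (10) gives

$$\mathbb E_\mu\prod_{j\in I}X_j=\mathbb E_{\mu^*}\prod_{j\in I}h_j+O(m^{-4})=\mathbb E_{\pi_x}\prod_{j\in I}h_j+O(m^{-2}).\tag{12}$$

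In particular, $\mathbb E_\mu X_j=O(m^{-2})$. Together with Eqn. (11), this shows that $X_j$ takes each sign with probability at least $1/3$. Since $X_j$ is a nondecreasing function of $h_j$, its sign is $h_j$.

Eqn. (11) now gives $|X_j-h_j|=O(m^{-2})$ at both values of $h_j$. We may therefore replace $X_j$ by $h_j$ on the left of Eqn. (12). The marginal probabilities of four spins are bounded linear combinations of these moments. ∎

### A.3 Decoding a Safe Assignment

For a parameter $\theta$, let $\alpha_i$ be the sum of the weights from choice unit $i$ to $s_{i1},s_{i2}$. Let $\alpha_i'$ be the sum of its weights to $s_{i3},s_{i4}$. Define $\hat x_i=0$ if $|\alpha_i|\ge|\alpha_i'|$, and $\hat x_i=1$ otherwise.

**Lemma 7.** *Suppose that all marginals of at most four spins under $\mu=p(h|v^0;\theta)$ are within $O(m^{-2})$ of those of $\pi$. Then $\hat x$ is safe.*

*Proof.* **Step 1: the paths reproduce $H$.** The logarithm of a positive function of two spins is a constant plus two fields and a coupling. After summing out the second layer, $\log\mu(h)$ therefore consists of an affine function, one coupling per link, and the terms

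$$F_i(s)=\log\cosh\Big(c_i'+\sum_{j=1}^4U_{ij}s_{ij}\Big).$$

Here $c_i'$ and $U_{ij}$ denote the bias and weights of choice unit $i$.

For an interior spin $g$ with path neighbors $u,g'$, the three-spin marginal has the form

$$\log\mu(u,g,g')=g\,(f_g+J_{ug}u+J_{gg'}g')+\text{a function of }(u,g').$$

So $f_g,J_{ug},J_{gg'}$ are Fourier coefficients of this log-marginal. The same formula holds under $\pi$, with zero field and the true couplings. Under $\pi$, all eight probabilities are bounded below by an absolute constant. Thus every interior field and every link coupling is within $O(m^{-2})$ of its true value.

There are at most $m$ paths. Summing out their interiors gives

$$\log\mu(s)=\Lambda(s)+LH(s)+\sum_iF_i(s)+\operatorname{err}(s),\tag{13}$$

where $\Lambda$ is affine and $|\operatorname{err}|=O(1/m)\le1$. We have no bound on $\Lambda$ or on the $F_i$.

**Step 2: no point of $A$ has very small probability.** Each condition defining $A$ involves at most four spins, including $r$. A union bound gives $\mu(A)=1-O(1/m)$.

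Let $\nu$ be the law on $A$ proportional to $\exp(\Lambda+\sum_iF_i)$. By Eqn. (13), the ratio $\mu(\cdot|A)/\nu$ lies in $[e^{-2},e^2]$. On $A$, the exponent is a sum of functions of the triples $(r,s_{i1},s_{i3})$. Hence the pairs $(s_{i1},s_{i3})$ are independent given $r$ under $\nu$.

Each triple is uniform under $\pi$. Each of its values therefore has probability at least $1/10$ under $\mu(\cdot|A)$, and at least $e^{-5}$ under $\nu$. Conditional independence gives $\nu(s)\ge e^{-5n}$ for all $s\in A$. Consequently,

$$\log\mu(s)\ge-5n-3\qquad\text{for all }s\in A.\tag{14}$$

**Step 3: an unsafe choice is impossible.** Suppose that $C(\hat x,y)=1$. Define a random $S\in B$ by drawing $r$ and all $s_{i1},s_{i3}$ independently and uniformly. Complete it with $\lambda=\hat x$, $\rho=1-\hat x$, this $y$, and correct gate values.

For comparison, choose $s^0\in A$ such that, for every $i$,

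$$|\alpha_is^0_{i1}+\alpha_i's^0_{i3}|=\big||\alpha_i|-|\alpha_i'|\big|.$$

Let $S'$ be uniform on $\{s^0,-s^0\}$. Both laws are invariant under a global flip, so $\mathbb E\Lambda(S)=\mathbb E\Lambda(S')$.

The function

$$\varphi_i(a)=\tfrac12\big[\log\cosh(c_i'+a)+\log\cosh(c_i'-a)\big]$$

is even and convex, so it is nondecreasing in $|a|$. If $\hat x_i=0$, then $S_{i2}=S_{i1}$ and $S_{i4}=-S_{i3}$. Jensen's inequality in $S_{i3}$ gives

$$\mathbb EF_i(S)\ge\varphi_i(\alpha_i)\ge\varphi_i(|\alpha_i|-|\alpha_i'|)=\mathbb EF_i(S').$$

If $\hat x_i=1$, the same argument applies with the two pairs exchanged. Eqns. (6), (13) and (14) now imply

$$\mathbb E\log\mu(S)\ge\mathbb E\log\mu(S')+L-2\ge L-5n-5>0.$$

This is impossible for a probability mass function. ∎

### A.4 Proof of Theorem 1

Let $q=\lceil210/\delta\rceil$, and take $m^q$ disjoint copies of the architecture. Thus $d=m^{q+1}$. Every model on this architecture is a product over the copies.

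The reduction supplies samples whose blocks are independent, each drawn as $h\sim\pi$ and $v\sim\mathcal N(wh,I)$. From the learner's output, it selects a uniformly random block, makes the diagonal of $W$ nonnegative, and returns $\hat x$.

Suppose that a safe $x$ exists, and let $\theta^*$ use $\theta_x$ in every block. By Lemma 5, the supplied samples are within total variation $\operatorname{poly}(k)e^{-9k}=o(1)$ of samples from $p_{\theta^*}$. So the learner meets its guarantee for $p_{\theta^*}$ with probability at least $1/2-o(1)$.

Fisher divergence is additive over blocks. Under the Fisher guarantee, its average over blocks is at most

$$d^{1-\delta}/m^q=md^{-\delta}\le m^{-209}.$$

Under the total variation guarantee, use the affinity $\mathcal A(p,p')=\int\sqrt{pp'}$. It is multiplicative and satisfies $1-\operatorname{TV}\le\mathcal A\le\sqrt{1-\operatorname{TV}^2}$. Hence the squared total variation distances of the blocks sum to at most $2\log100<10$.

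In either case, Markov's inequality shows that the selected block satisfies the hypothesis of Lemma 6 with probability $1-o(1)$. Since $e^{-9k}=O(m^{-2})$, Lemmas 5–7 then show that $\hat x$ is safe. The overall success probability is at least $1/3$.

An $\mathsf{NP}$ oracle can check whether $\hat x$ is safe. A polynomial-time learner with that oracle would therefore imply $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$.

Finally, each block satisfies $-\nabla^2\log p_{\theta_x}=I-w^2\operatorname{Cov}(h|v)$, and $0\preceq w^2\operatorname{Cov}(h|v)\preceq mw^2I\preceq I/2$. ∎

### A.5 Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* Build $\ell$, and draw $O(T)$ groups of $O(T^4)$ independent copies of $\xi$. Let $\hat{\mathcal L}$ be the median of the group averages. Chebyshev's inequality, Hoeffding's inequality and a union bound over the $2^{O(T)}$ pairs $(\theta,\phi)$ give $\sup|\hat{\mathcal L}-\mathcal L|\le1/(2T)$ with probability at least $0.9$.

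The function $\hat{\mathcal L}$ has a circuit of polynomial size. An $\mathsf{NP}$ oracle finds an exact minimizer by binary search, and this is a $1/T$-minimizer of $\mathcal L$. We obtain a proper learner with success probability at least $2/3-0.1>1/2$, so Theorem 1 applies. ∎

*Proof of Proposition 3.* For Eqn. (2),

$$\nabla\log p_\theta=-\frac{v-b}{\sigma^2}+W\,\mathbb E[h|v],\qquad\nabla^2\log p_\theta=-\frac I{\sigma^2}+W\operatorname{Cov}(h|v)W^\top.$$

On $\Theta_0$, the integrand in Eqn. (1) is thus bounded in absolute value by $\operatorname{poly}(D)(1+\|v\|^2)$. The data form a Gaussian mixture with polynomially bounded means and variance, and $\log|\Theta_0|=\operatorname{poly}(D)$. By Bernstein's inequality and a union bound, $\operatorname{poly}(D,1/\varepsilon)$ samples suffice for the following to hold with probability $0.9$: the samples have polynomial norms, and the empirical loss is within $\varepsilon/8$ of $\mathcal J$ throughout $\Theta_0$.

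For a GRBM, the posterior factorizes, so the empirical loss can be computed to error $\varepsilon/8$. Clipping it at a sufficiently large polynomial bound gives part 1.

For part 2, it suffices to approximate the one- and two-spin posterior probabilities at each sample to inverse-polynomial error. These are ratios of sums of Boltzmann weights. Scale the weights by $2^{\operatorname{poly}}$, round them to integers, and add counter bits. Each sum then becomes the number of satisfying assignments of a circuit of polynomial size.

Stockmeyer's method [22] estimates such a count to relative error $\eta$, with failure probability $2^{-j}$, in time polynomial in the circuit size, $1/\eta$ and $j$, using $\mathsf{NP}$ queries. The queries can be made nonadaptive by trying all hash lengths at once. Choose $j$ large enough for a union bound over $\Theta_0$ and all the sums, and draw the coins once. With probability $0.9$, the resulting estimate of the empirical loss has error at most $\varepsilon/8$ for every $\theta\in\Theta_0$.

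Let $\phi$ list a candidate witness for each query. Let $\hat{\mathcal G}(\theta,\phi)$ count the invalid candidates. A minimizer supplies a valid witness for exactly the queries with answer yes. Let $\hat{\mathcal J}(\theta,\phi)$ compute the loss estimate from these answers. Then $\hat{\mathcal J}(\theta,\phi^*(\theta))$ is uniformly within $\varepsilon/4$ of $\mathcal J(\theta)$, which proves part 2. ∎

### A.6 Proof of Theorem 4

**Part 1.** Let $f_\theta(x)$ indicate whether $(\theta,x)$ has a mark. Then

$$p_\theta(v)\propto\gamma(v)\Big(N-1+e^{f_\theta(x(u))\chi(u)(\log N+\sin t)}\Big).\tag{15}$$

The factor in parentheses lies in $[N,4N]$, so $\gamma/4\le p_\theta\le4\gamma$.

Call $x$ *wrong* if $\phi(x)$ differs from the location of the mark at $(\theta,x)$, where $\bot$ means no mark. Let $\omega$ be the fraction of wrong $x$. If $x(u)$ is wrong and $\chi(u)=1$, one of the two posteriors gives mass at least $1/4$ to a point where the other gives at most $1/N$. Within each orthant, $\chi=1$ with Gaussian probability at least $0.9$. Pinsker's inequality therefore gives $\omega=O(\mathcal G(\theta,\phi))$.

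On the other orthants, the integrands of $\mathcal J_{Bi}$ and $\mathcal J$ agree. On the wrong ones, both are bounded in absolute value by $\operatorname{poly}(n)(1+\|v\|^2)$. By Gaussian symmetry, $|\mathcal J_{Bi}-\mathcal J|\le\operatorname{poly}(n)\,\omega$. The statement about tolerance follows because $\min_\phi\mathcal G=0$ and the data belong to the model family.

**Part 2.** We construct a random sequence of instances. A minimizer for the first remains nearly optimal for later ones, but it no longer describes the data.

*The sequence.* Draw a uniformly random function $f:\{\pm1\}^n\to\{0,1\}$. Let $P_0$ have one independent, uniformly placed mark for every $(\theta,x)$. Put $K=\lceil\sqrt N\rceil$. For $i=0,\dots,K$:

1. Draw $\theta_i$ uniformly from $[N]$.
2. Obtain $O_i$ from $P_i$ by erasing the marks at $(\theta_i,x)$ for all $x$ with $f(x)=0$.
3. Obtain $P_{i+1}$ from $O_i$ by giving those pairs fresh uniform marks.

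Each $P_i$ has the law of $P_0$ and is independent of $f$. The pairs $(f,O_i)$ are identically distributed. All instances $(O_i,\theta_i)$ have the same data distribution, which depends only on $f$.

The sequence $O_0,P_1,O_1,\dots,P_K,O_K$ has $2K$ transitions and satisfies the following property.

> $(*)$ Given $f$, the method's coins and the sequence so far, any specified entry changes in the next transition with probability at most $1/N$.

As a function of $f$, $O_0$ and the coins, choose $(\psi,\phi)$ within $1/N$ of the infimum of $\mathcal L^{O_0}$. Independently, draw $i$ uniformly from $\{1,\dots,K\}$.

*Step 1: the pair remains nearly optimal.* Run $\ell(\psi,\phi,\xi)$ on $O_0$ and $O_i$ with the same $\xi$. By $(*)$, the runs differ with probability at most $2KT/N$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big|\mathcal L^{O_i}(\psi,\phi)-\mathcal L^{O_0}(\psi,\phi)\big|\le2T\sqrt{2KT/N}.$$

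The infima of $\mathcal L^{O_i}$ and $\mathcal L^{O_0}$ are bounded and have the same law. Hence the expected suboptimality of $(\psi,\phi)$ on $O_i$ is $O(T^{3/2}N^{-1/4})$. By Markov's inequality, the pair is a $1/T$-minimizer except with probability $O(T^{5/2}N^{-1/4})=O(N^{-1/8})$.

*Step 2: its model does not notice the erased marks.* Let

$$\Omega=\{(u,t):\chi(u)=1,\ \|u\|_\infty<n,\ 0\le t\le1\}.$$

For large $n$, $\gamma(\Omega)\ge1/4$. Write $\|\cdot\|_\Omega$ for the $L^1$ norm under $\gamma$ conditioned on $\Omega$. Write $s_\psi^O$ for the $t$-coordinate of the score of model $\psi$ on table $O$. It is the posterior mean of $-\partial_t\mathcal E'$.

Fix $v\in\Omega$ and consecutive tables $O,O'$ in the sequence. Let $\mu,\mu'$ be the two posteriors of model $\psi$ at $v$. Their normalizers $Z,Z'$ lie in $[e^{-T},e^T]$.

Consider the set of $h'$ whose evaluation reads an entry on which the tables differ. This set is the same for both tables, since the runs agree until the first such query. Let $a$ and $a'$ be its probabilities under $\mu$ and $\mu'$. Outside it, the energies and their $t$-derivatives agree. Using $(*)$ for the first relation, we obtain

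$$\mathbb Ea\le T/N,\qquad Z(1-a)=Z'(1-a'),\qquad|s_\psi^O(v)-s_\psi^{O'}(v)|\le2T(a+a').\tag{16}$$

To control $a'$, we show that

$$a'\le\log(Z'/Z)+6Ta.\tag{17}$$

If $a\le1/2$, then

$$a'\le-\log(1-a')=\log(Z'/Z)-\log(1-a)\le\log(Z'/Z)+2a.$$

If $a>1/2$, the right side of Eqn. (17) is at least $-2T+3T\ge1$.

Sum Eqn. (17) over all $2K$ transitions. The logarithms telescope, so $\sum\mathbb Ea'\le2T+12KT^2/N$. For the random transition $P_i\to O_i$, Eqn. (16) now gives

$$\mathbb E\|s_\psi^{O_i}-s_\psi^{P_i}\|_\Omega=O(T^2/K+T^3/N)=O(N^{-2/5}).$$

This norm is therefore at most $1/32$ except with probability $O(N^{-2/5})$.

*Step 3: no model fits the data on the full table.* By Eqn. (15), the $t$-coordinate of the data score on $\Omega$ is

$$s_f(v)=-t+f(x(u))\,g(t),\qquad g(t)=\frac{Ne^{\sin t}\cos t}{N-1+Ne^{\sin t}}\ge\frac14.$$

Fix any function $s$. In each orthant, at least one of the two values of $f(x)$ makes the conditional $L^1$ distance between $s$ and $s_f$ at least $1/8$. The $N$ orthants have equal weight, and their labels are independent. Hoeffding's inequality gives $\|s-s_f\|_\Omega\ge3/64$ except with probability $e^{-N/32}$.

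The table $P_i$ is independent of $f$, and it determines at most $2^T$ score functions. By a union bound, this inequality holds for all of them except with probability $2^Te^{-N/32}$. In particular, it holds for $s_\psi^{P_i}$, although $\psi$ depends on $f$.

Steps 2 and 3 give $\|s_\psi^{O_i}-s_f\|_\Omega\ge1/64$. The data density is at least $\gamma/4$, so the Fisher divergence of model $\psi$ on $O_i$ is at least

$$\tfrac12\cdot\tfrac14\cdot\gamma(\Omega)\cdot64^{-2}\ge2^{-17}.$$

Together with Step 1, this shows that the method fails on $(O_i,\theta_i)$ with probability $1-O(N^{-1/8})$. The instance is independent of the method's coins, so averaging gives a fixed instance with the same failure bound. ∎
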